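# On the efficient estimation of the conditional copula under serial data

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel estimators of the conditional copula $C_x$ of a vector $Y$ given $X=x$ have the same Gaussian limit under strong mixing as under independence. It is shown here that this limit can be improved, and by exactly how much. The setting is a strongly mixing series $Y_t=T(X_t,\xi_t)$ of any dimension $d\ge2$. The unknown one-to-one transformation $T$ has smoothness two in the covariate, and the law of the latent series given the current covariate has smoothness three. The latent variables need not be identifiable, and the covariate need not be exogenous. Under finite Fisher information and regularity conditions, convolution and local minimax bounds are obtained for the kernel-smoothed copula, as a process. With slowly growing tuning parameters, a reweighted kernel estimator attains them and keeps the usual bias. If the information matrix is nondegenerate, every positive asymptotic variance is strictly reduced. Without the structural assumption, the usual limit is efficient at Markov chains with transition densities bounded above and below.

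**Keywords** α-mixing processes · conditional copula · convolution theorem · Fisher information · kernel estimation

## 1 Introduction

By Sklar's Theorem, a continuous multivariate distribution splits into its margins and a unique copula. Patton [9] applied this decomposition to conditional laws. If $H_x$ is the distribution function of $Y\in\mathbb R^d$ given $X=x$, with continuous margins $F_{1x},\dots,F_{dx}$, the conditional copula is
$$C_x(u)=\Lambda(H_x)(u)=H_x\{F_{1x}^{-1}(u_1),\dots,F_{dx}^{-1}(u_d)\}.$$

Two kernel estimators of $C_x$ were introduced in [5], and their limits for independent data were derived in [14]. Bouezmarni, Camirand Lemyre and Quessy [1] showed that these limits persist under strong mixing. The reason is that observations whose covariates fall in a shrinking window are far apart in time.

The same reason suggests that something is lost. Each observation in the window has neighbors in time that carry information about it, and the estimators ignore them. This paper determines when the i.i.d. limit is the best possible one, and what replaces it otherwise.

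Consider a stationary series
$$Y_t=T(X_t,\xi_t),\tag{1}$$
where each $T(z,\cdot)$ is an unknown one-to-one map of $\mathbb R^d$. Near $z=x$, the map $T$ has smoothness two in $z$, while the law of the latent series given $X_0=z$ has smoothness three. If $(\xi_t)$ is independent of $(X_t)$, the latter condition concerns the design only. For i.i.d. data, one can take $T$ to be a conditional quantile transform, so that (1) is just a regularity condition on $H_z$. Smooth dependence between $(\xi_t)$ and $(X_t)$ is allowed at all leads and lags. A covariate that is itself a lagged response is not covered.

The answer involves the matrix $V(y)$ of Fisher information about $Y_0=y$ contained in all past and future observations, given $X_0=x$. Let $g$ be the density of $H_x$. In the regular nondegenerate case, the variance $\langle\psi,\psi\rangle$ associated with an influence function $\psi$ is replaced by
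$$\big\langle\psi,\ \mathcal L(I+\mathcal L)^{-1}\psi\big\rangle,\qquad \mathcal L=-g^{-1}\operatorname{div}(gV^{-1}\nabla).\tag{2}$$
Theorem 1 gives an estimator that has this variance and the usual bias. Theorem 2 shows that no regular estimator does better. The Gaussian autoregression simulated in [1] satisfies the assumptions, and there the gain is unbounded as the persistence increases.

The closest earlier results concern mean regression, where prewhitening lowers the variance of local polynomial estimators [15, 12, 6]. They rely on a scalar additive error that can be estimated by a residual. In (1), composing $T(z,\cdot)$ with any map that preserves the conditional law of $\xi_0$ leaves $H_z$ unchanged, so $H_z$ does not determine residuals. The estimator below uses none. Efficient root-$n$ estimation in Markov models with a parametric serial copula and no covariate is treated in [3]. Root-$n$ estimation of a conditional copula that is constant in $x$ is treated in [10].

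The construction borrows several ideas: orthogonality to a nuisance direction [7], calibration weights [4], and control variates built from integration by parts and reproducing kernels [8]. A second, wider window is used in [16] to adapt to the error law with independent data.

Section 2 describes the estimator and its limit, and Section 3 gives the lower bounds. Section 4 compares the bound with the i.i.d. limit. The assumptions and the proofs of four lemmas are collected in the Appendix.

## 2 Investigation of a reweighted estimator of $C_x$

### 2.1 Description of the estimator

Throughout, $d\ge2$, $f$ is the density of $X_0$, and $K$ is a bounded symmetric density on $[-1,1]$. The bandwidth satisfies $nh^5\to\kappa^2\in(0,\infty)$. Put $\varepsilon=(nh)^{-1/2}$, $z_t=(X_t-x)/h$ and $M_j=(nh)^{-1}\sum_{t=1}^nz_t^jK(z_t)$. The first estimator studied in [1] is $C_{xh}=\Lambda(H_{xh})$, where
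$$H_{xh}(y)=\sum_{t=1}^nw_t\,\mathbb I(Y_t\le y),\qquad w_t=\frac{K(z_t)}{nh}\,\frac{M_2-z_tM_1}{M_0M_2-M_1^2}.$$
These estimators are asymptotically centered at
$$\bar H_{xh}=\int K(v)H_{x+hv}\,dv,\qquad \bar C_{xh}=\Lambda(\bar H_{xh}).$$

Let $Z=(X_t,Y_t)_{t\ne0}$, and write $\mathrm E_z$ for expectation given $X_0=z$. The space $L^2$, its inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$ refer to the law of $(Y_0,Z)$ given $X_0=x$. The centered elements form $L^2_0$.

Let $\mathcal F$ be the linear span of the $C_c^\infty$ functions of $Y_0$ and of finitely many (possibly none) of the pairs in $Z$. For $\varphi\in\mathcal F$, the gradient with respect to $Y_0$ is $\nabla\varphi$, and $\varphi(t)$ is the value of $\varphi$ on the series shifted by $t$. Fix a smooth weight $\varpi\ge1$ on $\mathbb R^d$. Fix also a dictionary $\varphi_1,\varphi_2,\ldots\in\mathcal F$ whose span is dense in $\mathcal F$ for the norm
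$$|||\varphi|||=\sup|\varphi|+\sup\varpi|\nabla\varphi|.$$

The construction rests on one observation. If $\mathrm E_x(\nabla\varphi\mid Y_0)=0$, a small deformation of $Y_0$ has no first-order effect on the mean of $\varphi$. Then $z\mapsto\mathrm E_z\varphi$ is smoother than $z\mapsto H_z$. It can be estimated on a wider window, which makes $\varphi$ available as a control variate.

The estimator depends on two positive integers $\lambda$ and $m$. Let $c_t$ be the residuals from the least squares regression of $w_t$ on $(1,z_t,z_t^2)$ over $\{t:|z_t|\le\lambda\}$, and put $c_t=0$ for other $t$. With $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_m)^\top$, define
$$D=\sum_tc_t\boldsymbol\varphi(t),\qquad \bar{\boldsymbol\varphi}=\sum_tw_t\boldsymbol\varphi(t),\qquad \widehat\Sigma=\sum_tw_t\{\boldsymbol\varphi(t)-\bar{\boldsymbol\varphi}\}\{\boldsymbol\varphi(t)-\bar{\boldsymbol\varphi}\}^\top,$$
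$$\widehat\Omega_{ll'}=\sum_{s,t}w_sw_t\,\Gamma(Y_s,Y_t)\,\nabla\varphi_l(s)\cdot\nabla\varphi_{l'}(t),\qquad \Gamma(y,y')=\varpi(y)\varpi(y')e^{-|y-y'|}.$$
Values that involve unavailable observations are set to zero. For fixed $m$ this affects boundedly many indices and is negligible. The new weights are
$$w_t^\star=w_t\Big[1-\{\boldsymbol\varphi(t)-\bar{\boldsymbol\varphi}\}^\top\big(\widehat\Sigma+\lambda^6\widehat\Omega+m^{-1}I\big)^{-1}D\Big].\tag{3}$$
They sum to one. Finally, set
$$H^\star_{xh}(y)=\sum_tw_t^\star\,\mathbb I(Y_t\le y),\qquad C^\star_{xh}=\Lambda(H^\star_{xh}).$$

### 2.2 Weak convergence

Normalize (1) so that $T(x,\cdot)$ is the identity. Thus $Y_0=\xi_0$ given $X_0=x$. Under Assumption $\mathcal A_6$, let $S$ be the gradient of the log-density of $\xi_0$ given $(X_0,Z)$. For a vector field $\delta\in C_c^\infty(\mathbb R^d,\mathbb R^d)$, put
$$s_\delta=-\operatorname{div}\delta(\xi_0)-\delta(\xi_0)\cdot S.$$
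For bounded $G$ that is smooth in $\xi_0$ with bounded gradient, integration by parts gives
$$\mathrm E_z(s_\delta G)=\mathrm E_z\{\delta(\xi_0)\cdot\nabla_{\xi_0}G\}.\tag{4}$$
In particular, $\mathrm E_z(s_\delta\mid Z)=0$. Let $\mathcal S\subset L_0^2$ be the closure of the set of all $s_\delta$, and let $\Pi$ be the orthogonal projection onto $\mathcal S$.

With $U_j=F_{jx}(Y_{0j})$ and $C_x^{[j]}=\partial C_x/\partial u_j$, the usual influence functions are
$$\chi_y=\mathbb I(Y_0\le y)-H_x(y),$$
$$\psi_u=\mathbb I(U\le u)-C_x(u)-\sum_jC_x^{[j]}(u)\{\mathbb I(U_j\le u_j)-u_j\}.$$
For a contraction $R$ of $L_0^2$, let $\mathbb H_R$ and $\mathbb C_R$ be the tight centered Gaussian processes with covariances
$$\frac{\int K^2}{f(x)}\langle R\chi_y,R\chi_{y'}\rangle\qquad\text{and}\qquad\frac{\int K^2}{f(x)}\langle R\psi_u,R\psi_{u'}\rangle .$$
The centered limits in [1] and [14] correspond to $R=I$.

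Assumptions $\mathcal A_1$–$\mathcal A_3$ and $\mathcal A_5$ are mixing and smoothness conditions of the kind used in [1]. Assumption $\mathcal A_4$ is model (1), $\mathcal A_6$ is the finite information condition, and $\mathcal A_7$ adds smoothness and nondegeneracy.

**Theorem 1** *Suppose that $\mathcal A_1$–$\mathcal A_4$ hold. There is a sequence $\bar m_n\to\infty$, depending on the law only through the constants in these assumptions, such that the following hold whenever $\lambda\to\infty$ and $\max(\lambda,m)\le\bar m_n$.*

*(a) With probability tending to one, $H^\star_{xh}$ is a distribution function. For a contraction $R=R_{\lambda,m}$, the bounded Lipschitz distance in $\ell^\infty(\mathbb R^d)$ between $\sqrt{nh}(H^\star_{xh}-\bar H_{xh})$ and $\mathbb H_R$ tends to zero. Both statements are uniform over the laws with the given constants.*

*(b) Fix a law that also satisfies $\mathcal A_5$ and $\mathcal A_6$. There is a function $m_0$ such that, if $m\ge m_0(\lambda)$,*
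$$\sqrt{nh}(H^\star_{xh}-\bar H_{xh})\rightsquigarrow\mathbb H_\Pi\ \text{ in }\ell^\infty(\mathbb R^d),\qquad\sqrt{nh}(C^\star_{xh}-\bar C_{xh})\rightsquigarrow\mathbb C_\Pi\ \text{ in }\ell^\infty([0,1]^d).$$

*(c) A single function $m_0$, determined by $\varpi$ and the dictionary, works for all such laws that also satisfy $\mathcal A_7$.*

By (a), reweighting does not change the asymptotic bias and does not increase any asymptotic variance. The conditions of (b) hold for $m=\bar m_n$ and $\lambda$ growing slowly enough. Without $\mathcal A_7$, the required speed may depend on the law.

The second estimator $\widetilde C_{xh}$ of [5] has the same limiting covariance as $C_{xh}$ and a different bias. Whenever $\widetilde C_{xh}-C_{xh}$ is deterministic up to $o_{\mathbb P}(\varepsilon)$, the estimator $\widetilde C_{xh}+C^\star_{xh}-C_{xh}$ combines that bias with the covariance in (b).

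### 2.3 Proof of Theorem 1

For a bounded, compactly supported $q$ and a bounded function $G$ of finitely many observations, put
$$\mathbb U_n(q,G)=\varepsilon\sum_{t=1}^n\big[q(z_t)G(t)-\mathrm E\{q(z_t)G(t)\}\big].$$

**Lemma 1** *Under $\mathcal A_1$–$\mathcal A_3$, finite collections of these variables are asymptotically Gaussian, and*
$$\operatorname{Cov}\{\mathbb U_n(q,G),\mathbb U_n(q',G')\}=\int q(v)q'(v)\,\mathrm E_{x+hv}(GG')\,f(x+hv)\,dv+o(1).$$
*The process $y\mapsto\mathbb U_n\{q,\mathbb I(Y_0\le y)\}$ is asymptotically equicontinuous for $\rho(y,y')=\sum_j|F_{jx}(y_j)-F_{jx}(y'_j)|$. These statements are uniform in the law, and in $G,G'$ with given bounds and lags.*

Let $\mathcal K$ be the Hilbert space of vector fields whose components lie in the reproducing kernel space of $\Gamma$. Equivalently, $\delta/\varpi$ belongs to the Sobolev space $H^{(d+1)/2}$. This space contains $C_c^\infty$. Its elements are continuous, locally in $H^1$, and satisfy $|\delta|\le\varpi\|\delta\|_{\mathcal K}$. Define
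$$N(\varphi)=\sup\big\{\mathrm E_x[\delta(Y_0)\cdot\nabla\varphi]:\|\delta\|_{\mathcal K}\le1\big\}\le|||\varphi|||.$$
By the reproducing property, $N(\beta^\top\boldsymbol\varphi)^2=\beta^\top\Omega\beta$. Here $\Omega$ is the analogue of $\widehat\Omega$ for two independent copies of $(Y_0,Z)$ given $X_0=x$.

The next lemma is where model (1) enters. The field $r_z$ is the Taylor remainder of $T$ in $\mathcal A_4$, and $\|r_z\|_{\mathcal K}\le L$.

**Lemma 2** *Under $\mathcal A_3$ and $\mathcal A_4$, for each $\varphi\in\mathcal F$ there is a quadratic polynomial $\pi_\varphi$ with bounded coefficients such that*
$$\mathrm E_z\varphi=\pi_\varphi(z)+(z-x)^2\,\mathrm E_x\{r_z(Y_0)\cdot\nabla\varphi\}+O(|z-x|^3).$$
*Moreover, $\mathrm E_z\{\varphi\,\mathbb I(Y_0\le y)\}$ is continuous at $z=x$, uniformly in $y$. Both statements are uniform in the law.*

For $\psi\in L_0^2$, let $\beta(\psi)$ minimize
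$$\|\psi-\beta^\top(\boldsymbol\varphi-\mathrm E_x\boldsymbol\varphi)\|^2+\lambda^6N(\beta^\top\boldsymbol\varphi)^2+|\beta|^2/m,\tag{5}$$
and define $R_{\lambda,m}\psi=\psi-\beta(\psi)^\top(\boldsymbol\varphi-\mathrm E_x\boldsymbol\varphi)$. As the residual operator of a ridge regression, $R=R_{\lambda,m}$ is self-adjoint with $0\le R\le I$. Comparison with $\beta=0$ gives
$$N\{\beta(\psi)^\top\boldsymbol\varphi\}\le\lambda^{-3}\|\psi\|.\tag{6}$$

**Lemma 3** *Under $\mathcal A_4$ and $\mathcal A_6$, there is a function $m_0$ such that $R_{\lambda,m}\psi\to\Pi\psi$ for all $\psi\in L^2_0$ when $\lambda\to\infty$ and $m\ge m_0(\lambda)$. Under $\mathcal A_7$, it can be chosen to depend only on $\varpi$ and the dictionary.*

*Step 1: expansion for fixed $\lambda$ and $m$.* All remainders in this step are uniform in the law and in $y$. Let $p_\lambda$ be the projection of $K$ onto the quadratic polynomials in $L^2[-\lambda,\lambda]$, and put $K_\lambda=K-p_\lambda\mathbb I_{[-\lambda,\lambda]}$. Expanding in Legendre polynomials gives $|p_\lambda|\le C/\lambda$ on $[-\lambda,\lambda]$. Hence
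$$\int(K-K_\lambda)^2\le C/\lambda,\qquad\int v^2|K_\lambda(v)|\,dv\le C\lambda^2.\tag{7}$$

The numbers $nhw_t$ and $nhc_t$ are linear combinations of finitely many fixed functions $q(z_t)$. By Lemma 1, the coefficients converge in probability. The limiting combinations are $K/f(x)$ and $K_\lambda/f(x)$.

Suppose that $\mathrm E_zG=\pi(z)+O\{(z-x)^2\}$ for a polynomial $\pi$ of degree at most two with bounded coefficients. Since $h^2/\varepsilon$ is bounded, Lemma 1 gives
$$\varepsilon\sum_tq(z_t)\{G(t)-\pi(X_t)\}=\mathbb U_n(q,G-\mathrm E_xG)+\frac{f(x)}\varepsilon\int q(v)\{\mathrm E_{x+hv}G-\pi(x+hv)\}\,dv+o_{\mathbb P}(1),$$
and each term is $O_{\mathbb P}(1)$.

Take first $G=\mathbb I(Y_0\le y)$, with $\pi$ linear as in $\mathcal A_3$. The weights $w_t$ reproduce linear functions, so
$$\sqrt{nh}(H_{xh}-\bar H_{xh})(y)=\mathbb U_n(K,\chi_y)/f(x)+o_{\mathbb P}(1).\tag{8}$$
Take next $G=\varphi_l$ and $\pi=\pi_{\varphi_l}$. The weights $c_t$ annihilate quadratics, so
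$$\sqrt{nh}\,D_l=\frac{\mathbb U_n(K_\lambda,\varphi_l-\mathrm E_x\varphi_l)}{f(x)}+\kappa\int v^2K_\lambda(v)\,\mathrm E_x(r_{x+hv}\cdot\nabla\varphi_l)\,dv+o_{\mathbb P}(1).\tag{9}$$
In particular, the bracket in (3) tends to one uniformly in $t$. All the $w_t^\star$ are therefore nonnegative with probability tending to one.

By (3), $H^\star_{xh}(y)=H_{xh}(y)-\widehat\beta_y^\top D$, where
$$\widehat\beta_y=(\widehat\Sigma+\lambda^6\widehat\Omega+m^{-1}I)^{-1}\sum_tw_t\{\boldsymbol\varphi(t)-\bar{\boldsymbol\varphi}\}\mathbb I(Y_t\le y).$$
Lemmas 1 and 2 show that $\widehat\Sigma$ and the last sum are consistent, uniformly in $y$ by finite bracketing. So is $\widehat\Omega$, because $\Gamma$ is a uniform limit of polynomials on compact sets. Thus $\widehat\beta_y=\beta(\chi_y)+o_{\mathbb P}(1)$. Combining this with (8) and (9),
$$\sqrt{nh}(H^\star_{xh}-\bar H_{xh})(y)=\frac{\mathbb U_n(K,R\chi_y)+\mathbb U_n\{K-K_\lambda,(I-R)\chi_y\}}{f(x)}+b_n(y)+o_{\mathbb P}(1).\tag{10}$$
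The deterministic term $b_n$ comes from the integral in (9). By (6) and (7), it satisfies $|b_n|\le C\kappa L/\lambda$, with $C$ free of $m$ and $\lambda$.

*Step 2: Gaussian approximation.* By Lemmas 1 and 2, the two processes in (10) are jointly approximated by Gaussian processes with the limiting covariances. The first term gives $\mathbb H_R$. Now $R$ and $I-R$ are contractions, and $\|\chi_y-\chi_{y'}\|^2\le\rho(y,y')$. Dudley's entropy bound therefore shows that the $\mathbb H_R$ are equicontinuous in probability, uniformly in $\lambda$, $m$ and the law. With (7), it also bounds the expected supremum of the second Gaussian process by $C\lambda^{-1/2}$.

The distance in (a) is thus at most $C\lambda^{-1/2}+o(1)$. Choose $n_j\uparrow\infty$ so that, for $n\ge n_j$ and $\lambda,m\le j$, all the approximation errors above are at most $1/j$. Require the same of the variance formula of Lemma 1 for the second process in (10), and for $\mathbb U_n(K,R\chi_y-\beta^\top\boldsymbol\varphi)$ with $|\beta|\le j$. Then $\bar m_n=\max\{j:n_j\le n\}$ proves (a).

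*Step 3: the limit.* By Lemma 3, the covariance of $\mathbb H_R$ converges to that of $\mathbb H_\Pi$. With equicontinuity, this gives the first limit in (b). For later use, (10) and Chebyshev's inequality also give, for $G$ in the span of the dictionary and $\gamma>0$,
$$\limsup_n\mathbb P\Big\{\big|\sqrt{nh}(H^\star_{xh}-\bar H_{xh})(y)-\mathbb U_n(K,G)/f(x)\big|>\gamma\Big\}\le C\gamma^{-2}\|\Pi\chi_y-G\|^2.\tag{11}$$

Transform each coordinate by $F_{jx}$, which does not change $\Lambda$. By Theorem 2.4 of [2], under $\mathcal A_5$, the map $\Lambda$ is Hadamard differentiable at $C_x$ on the distribution functions whose margins vanish at zero. This holds tangentially to the continuous $\Delta$ that vanish at $(1,\dots,1)$ and whenever a coordinate is zero. The derivative is
$$\Delta(u)-\sum_jC_x^{[j]}(u)\,\Delta(1,\dots,u_j,\dots,1).$$
By $\mathcal A_5$, $\sqrt{nh}(\bar H_{xh}-H_x)$ converges uniformly to such a function. Apply the delta method to $H^\star_{xh}$ and to $\bar H_{xh}$, and subtract. Since the derivative maps $\chi$ to $\psi$, the limit is $\mathbb C_\Pi$. This proves (b), and (c) follows from the last part of Lemma 3. ∎

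## 3 Investigation of the efficiency bound

### 3.1 Description of the local alternatives

At a fixed smooth law, any kernel estimator can be improved by smoothing more. Efficiency must therefore be judged against alternatives that vary on the scale of the bandwidth.

Let $\eta(v)=\sum_lq_l(v)\delta_l$ be a finite sum, with $q_l\in C_c^\infty(\mathbb R)$ and $\delta_l\in C_c^\infty(\mathbb R^d,\mathbb R^d)$. Let $\Phi_z^\sigma$ be the flow of the field $\eta\{(z-x)/h\}$ at time $\sigma\varepsilon$. Denote by $\mathbb P^\eta$ the law of the stationary series
$$\big(X_t,\ T\{X_t,\Phi^1_{X_t}(\xi_t)\}\big),$$
and mark its parameters with a superscript $\eta$. Only $T$ is perturbed. The bounds below thus hold even if the law of $(X_t,\xi_t)_t$ is known.

Suppose for a moment that, for $z$ near $x$, $T$ is $C^\infty$, each $T(z,\cdot)$ is a diffeomorphism, and the density of $\xi_0$ given $X_0=z$ is jointly $C^2$. Then the $\mathbb P^\eta$ satisfy $\mathcal A_1$–$\mathcal A_4$ with constants free of $n$. Indeed, relabel the latent variable as $\Phi_x^1(\xi_t)$. The changes in $T$ and in the density of $H_z$ are supported in a fixed compact set. Since $\varepsilon/h^2$ is bounded, they have two bounded derivatives in $z$, as do the $\xi$-derivatives of the change in $T$. The upper and lower bounds then refer to the same model.

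An estimator $\widehat C$ is called *regular* if $\sqrt{nh}(\widehat C-\bar C^\eta_{xh})$ has the same tight limit in $\ell^\infty([0,1]^d)$ under every $\mathbb P^\eta$. The limit need not be centered.

### 3.2 Lower bounds

**Theorem 2** *Suppose that $\mathcal A_1$–$\mathcal A_6$ hold.*

*(a) The limit of any regular estimator has the law of $\mathbb C_\Pi+\mathbb W$, with $\mathbb W$ independent of $\mathbb C_\Pi$.*

*(b) Let $\ell(\Delta)=\ell_0(\sup_{u\in B}|\Delta(u)|)$, where $B\subset[0,1]^d$ and $\ell_0\ge0$ is continuous and nondecreasing. For every estimator $\widehat C$,*
$$\sup_{E\text{ finite}}\ \liminf_n\ \max_{\eta\in E}\ \mathrm E^\eta\,\ell\big\{\sqrt{nh}(\widehat C-\bar C_{xh}^\eta)\big\}\ge\mathrm E\,\ell(\mathbb C_\Pi).$$

*(c) The estimator $C_{xh}$ is regular with limit $\mathbb C_I$. Tuned as in Theorem 1(b), $C^\star_{xh}$ is regular with limit $\mathbb C_\Pi$. It therefore attains (a), and attains (b) for bounded $\ell_0$.*

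*(d) If $\Pi\psi_u\ne0$, no estimator of $C_x(u)$ has error $o_{\mathbb P}(n^{-2/5})$ under every $\mathbb P^\eta$.*

Part (d) shows that the gain does not come from hidden smoothness of $z\mapsto C_z$. The next result shows that the structural assumption cannot simply be dropped.

**Proposition 1** *Suppose that $\mathcal A_1$–$\mathcal A_3$ and $\mathcal A_5$ hold. Suppose also that $(X_t,Y_t)$ is a Markov chain whose transition density, relative to the stationary law, is bounded and bounded away from zero. Then there are stationary local alternatives, satisfying $\mathcal A_1$–$\mathcal A_3$ with constants free of $n$, for which Theorem 2(a) and (b) hold with $\mathbb C_I$ in place of $\mathbb C_\Pi$.*

### 3.3 Proof of Theorem 2

Let $\mu_\sigma$ be the law of the whole sequence $(X_t,\xi_t)_{t\in\mathbb Z}$ after $\xi_t$ is replaced by $\Phi^\sigma_{X_t}(\xi_t)$ for $1\le t\le n$. The sample under $\mathbb P^\eta$ is a function, free of $\eta$, of a sequence with law $\mu_1$. It suffices to work in this larger experiment. Put
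$$\Delta_n=\varepsilon\sum_{t=1}^n\sum_lq_l(z_t)s_{\delta_l}(t),\qquad\mathcal I(\eta)=f(x)\int\|s_{\eta(v)}\|^2dv.$$

**Lemma 4** *For each $\gamma\in(0,1)$ there are $C_c^\infty$ functions $G_l$ of finitely many latent coordinates such that $\|G_l-s_{\delta_l}\|\le\gamma$ and*
$$\limsup_n\mathrm E\Big\{\Delta_n-\sum_l\mathbb U_n(q_l,G_l)\Big\}^2\le C\gamma^2.$$
*Under $\mu_0$, one has $\Delta_n\rightsquigarrow N\{0,\mathcal I(\eta)\}$ and $\log(d\mu_1/d\mu_0)=\Delta_n-\mathcal I(\eta)/2+o_{\mathbb P}(1)$.*

The next task is to differentiate the parameter. Put $z=x+hv$. By (4) and the group property of the flow,
$$\mathrm E_zG(\Phi_z^1\xi_0)-\mathrm E_zG(\xi_0)=\varepsilon\int_0^1\mathrm E_z\{G(\Phi_z^\sigma\xi_0)\,s_{\eta(v)}\}\,d\sigma$$
for smooth $G$, and hence for all bounded measurable $G$. Take $G=\mathbb I\{T(z,\cdot)\le y\}$.

By $\mathcal A_3$ and $\mathcal A_4$, $\mathrm E_z|G(\Phi_z^\sigma\xi_0)-\mathbb I(\xi_0\le y)|\to0$ uniformly in $y$, $\sigma$ and $|v|\le1$. The scores can be replaced by the bounded approximations (15) of Appendix B.4. Their conditional moments converge by the total variation continuity in $\mathcal A_4$. Thus, uniformly in $y$ and $|v|\le1$,
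$$\sqrt{nh}(H^\eta_{x+hv}-H_{x+hv})(y)\to\langle\chi_y,s_{\eta(v)}\rangle.$$
The differentiability of $\Lambda$ then gives, uniformly in $u$,
$$\sqrt{nh}(\bar C^\eta_{xh}-\bar C_{xh})(u)\to\int K(v)\langle\psi_u,s_{\eta(v)}\rangle\,dv.\tag{12}$$

The functions $v\mapsto s_{\eta(v)}$ are dense in $L^2(\mathbb R;\mathcal S)$. For the inner product defined by $\mathcal I$, the functional in (12) is represented by $v\mapsto K(v)\Pi\psi_u/f(x)$. The inner products of these representers form the covariance of $\mathbb C_\Pi$.

Theorems 3.11.2 and 3.11.5 of [13] apply to a locally asymptotically normal experiment and a parameter with a continuous linear derivative. They give the convolution property, and the local minimax bound for subconvex losses, for the Gaussian element whose covariance is formed by the representers. After restricting $\eta$ to a linear complement of the null space of $\mathcal I$, they yield (a) and (b).

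By (11) and Lemmas 1 and 4, $\sqrt{nh}(H^\star_{xh}-\bar H_{xh})$ and $\Delta_n$ are jointly asymptotically Gaussian. Their limiting covariance is $\int K(v)\langle\Pi\chi_y,s_{\eta(v)}\rangle dv$, where $\Pi$ may be omitted because $s_{\eta(v)}\in\mathcal S$. By the delta method and Le Cam's third lemma, the limit of $C^\star_{xh}$ under $\mathbb P^\eta$ is shifted by exactly (12). This is regularity. The same argument with (8) applies to $C_{xh}$, which proves (c).

Finally, $\sqrt{nh}(C_x^\eta-C_x)(u)\to\langle\psi_u,s_{\eta(0)}\rangle$. This is nonzero for some $\eta$ when $\Pi\psi_u\ne0$, and contiguity gives (d). ∎

### 3.4 Proof of Proposition 1

Write $W_t=(X_t,Y_t)$. Let $k$ be the transition density, $P$ the transition operator and $P^*$ its adjoint. For $w=(z,y)$, put
$$b(w)=\sum_lq_l\{(z-x)/h\}\,\{\mathbb I(y\le y^{(l)})-H_z(y^{(l)})\}.$$
Then $b$ is bounded and centered, and $Pb$ and $P^*b$ are uniformly $O(h)$. For large $n$,
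$$k(w,w')\{1+\varepsilon b(w)+\varepsilon b(w')\}-\varepsilon Pb(w)-\varepsilon P^*b(w')$$
is a joint density, bounded above and below, whose two margins both equal $1+\varepsilon b$. It defines a stationary chain satisfying $\mathcal A_1$ and $\mathcal A_2$. The conditional distribution function of this chain is
$$H_z(y)+\varepsilon\sum_lq_l\{(z-x)/h\}\,\{H_z(y\wedge y^{(l)})-H_z(y)H_z(y^{(l)})\}.$$
This gives $\mathcal A_3$ and the analogue of (12), with $\sum_lq_l(v)\chi_{y^{(l)}}$ in place of $s_{\eta(v)}$.

The ratio of the new transition density to the old one, at $(W_{t-1},W_t)$, is
$$1+\varepsilon\{b(W_t)-Pb(W_{t-1})\}+\zeta_t .$$
The $\zeta_t$ are martingale differences of size $O\{\varepsilon h+\varepsilon^2|b(W_{t-1})b(W_t)|\}$. Hence both $\sum_t\zeta_t$ and $\varepsilon\sum_tPb(W_{t-1})$ have second moment $O(h)$. The log-likelihood ratio is therefore
$$\varepsilon\sum_tb(W_t)-\tfrac12\varepsilon^2\sum_tb(W_t)^2+o_{\mathbb P}(1),$$
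and Lemma 1 gives local asymptotic normality. The closed span of the $\chi_y$ contains every $\psi_u$, so the argument of Section 3.3 applies with no projection. ∎

## 4 Comparison with the i.i.d. limit

Given $X_0=x$, Equation (4) shows that $\mathrm E_x(S\mid Y_0)=\nabla g/g$. The matrix
$$V(y)=\operatorname{Cov}_x(S\mid Y_0=y)$$
is the Fisher information about $y$ in the conditional law of $Z$.

**Proposition 2** *Suppose that $\mathcal A_4$ and $\mathcal A_6$ hold, and let $\psi\in L_0^2$ be a function of $Y_0$. Then*
$$\|\Pi\psi\|^2=\|\psi\|^2-\inf_{\delta\in C_c^\infty}\mathrm E_x\Big[\Big\{\psi+\frac{\operatorname{div}(g\delta)}g\Big\}^2+\delta^\top V\delta\Big]\le\mathrm E_x\operatorname{Var}_x(\psi\mid Z).\tag{13}$$

*(a) $\mathbb H_\Pi$ and $\mathbb H_I$ have the same law if and only if $Y_0$ is independent of $Z$ given $X_0=x$.*

*(b) If $V$ is invertible almost everywhere with locally integrable inverse, then $\|\Pi\psi\|<\|\psi\|$ for every such $\psi\ne0$.*

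*(c) Under $\mathcal A_7$, $\|\Pi\psi\|^2$ equals (2), where $\mathcal L$ is the self-adjoint operator of the form $\int\nabla\psi^\top V^{-1}\nabla\psi\,g$ on its maximal domain.*

*Proof* The conditional mean of $s_\delta$ given $Y_0$ is $\mathcal D\delta=-\operatorname{div}(g\delta)/g$, and its conditional variance is $\delta^\top V\delta$. The expectation in (13) is thus $\|\psi-s_\delta\|^2$, which gives the equality. The inequality holds because functions of $Z$ are orthogonal to $\mathcal S$.

If $\Pi\chi_y=\chi_y$ for all $y$, the same orthogonality gives independence. Conversely, independence gives $s_\delta=\mathcal D\delta$. A function of $Y_0$ orthogonal to all of these has zero distributional gradient, since $g$ is positive and $C^1$. It is therefore constant, which proves (a).

For (b), suppose that the infimum is zero along a sequence $\delta_i$. The Cauchy–Schwarz inequality gives $\delta_i\to0$ in $L^1_{\rm loc}$. Since also $\mathcal D\delta_i\to\psi$, one has $\psi=0$.

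For (c), close $\mathcal D$ as an operator on the fields with squared norm $\mathrm E_x(\delta^\top V\delta)$. Its adjoint is $V^{-1}\nabla$ on the maximal domain. The infimum is then $\langle\psi,(I+\mathcal D\mathcal D^*)^{-1}\psi\rangle$, and $\mathcal D\mathcal D^*=\mathcal L$. ∎

As an illustration, take the model simulated in [1]. There $(Y_t,X_t)$ is a nondegenerate Gaussian autoregression with scalar coefficient $\theta\in(-1,1)$. If $b$ is the vector of regression coefficients of $Y_0$ on $X_0$, then $\xi_t=Y_t-(X_t-x)b$ is an autoregression independent of $(X_t)$. Assumptions $\mathcal A_1$–$\mathcal A_6$ hold with $\varpi=1$, and $\mathcal A_7$ holds if $\theta\ne0$.

In standardized coordinates, the covariance of $\xi_0$ given all other variables is $(1-\theta^2)(1+\theta^2)^{-1}I$. Hence $V=\nu I$ with $\nu=2\theta^2/(1-\theta^2)$, and $\nu\mathcal L$ is the Ornstein–Uhlenbeck operator. If $\psi^{(j)}$ is the component of $\psi$ of Hermite degree $j$, then
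$$\|\Pi\psi\|^2=\sum_{j\ge1}\frac j{j+\nu}\,\|\psi^{(j)}\|^2 .$$
The limiting variance of the estimators in [1] does not depend on $\theta$, whereas the efficient variance tends to zero as $|\theta|\to1$.

For the conditional Spearman's rho of a conditionally independent pair, the ratio of the two variances is
$$1-\nu\int_0^1r^{\nu-1}\Big\{\frac6\pi\arcsin\frac r2\Big\}^2dr .$$
This is about $0.85$ for $\theta=0.4$ and $0.38$ for $\theta=0.8$. These are asymptotic values, and the finite-sample choice of $\lambda$ and $m$ is not studied here.

## References

1. Bouezmarni, T., Camirand Lemyre, F., Quessy, J.-F.: A note on the large-sample behavior of two estimators of the conditional copula under serial data. Manuscript
2. Bücher, A., Volgushev, S.: Empirical and sequential empirical copula processes under serial dependence. J. Multivariate Anal. **119**, 61–70 (2013)
3. Chen, X., Wu, W.B., Yi, Y.: Efficient estimation of copula-based semiparametric Markov models. Ann. Statist. **37**, 4214–4253 (2009)
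4. Deville, J.-C., Särndal, C.-E.: Calibration estimators in survey sampling. J. Amer. Statist. Assoc. **87**, 376–382 (1992)
5. Gijbels, I., Veraverbeke, N., Omelka, M.: Conditional copulas, association measures and their applications. Comput. Statist. Data Anal. **55**, 1919–1932 (2011)
6. Martins-Filho, C., Yao, F.: Nonparametric regression estimation with general parametric error covariance. J. Multivariate Anal. **100**, 309–333 (2009)
7. Neyman, J.: Optimal asymptotic tests of composite statistical hypotheses. In: Probability and Statistics, The Harald Cramér Volume, 213–234. Wiley, New York (1959)
8. Oates, C.J., Girolami, M., Chopin, N.: Control functionals for Monte Carlo integration. J. R. Stat. Soc. Ser. B **79**, 695–718 (2017)
9. Patton, A.J.: Modelling asymmetric exchange rate dependence. Internat. Econom. Rev. **47**, 527–556 (2006)
10. Portier, F., Segers, J.: On the weak convergence of the empirical conditional copula under a simplifying assumption. J. Multivariate Anal. **166**, 160–181 (2018)
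11. Rio, E.: Asymptotic Theory of Weakly Dependent Random Processes. Springer, Berlin (2017)
12. Su, L., Ullah, A.: More efficient estimation in nonparametric regression with nonparametric autocorrelated errors. Econometric Theory **22**, 98–126 (2006)
13. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York (1996)
14. Veraverbeke, N., Omelka, M., Gijbels, I.: Estimation of a conditional copula and association measures. Scand. J. Stat. **38**, 766–780 (2011)
15. Xiao, Z., Linton, O.B., Carroll, R.J., Mammen, E.: More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. J. Amer. Statist. Assoc. **98**, 980–992 (2003)
16. Young, E.H., Shah, R.D., Samworth, R.J.: Outrigger local polynomial regression. arXiv:2603.11282 (2026)

## A Assumptions needed in Theorems 1–2 and Propositions 1–2

Below, $z$ ranges over a compact interval $J$ with $x$ in its interior. The constants of $\mathcal A_1$–$\mathcal A_4$ are $J$, $a$, $L$ and $(L_k)$.

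$\mathcal A_1$. The series $(X_t,Y_t)$ is stationary, with strong mixing coefficients $\alpha(r)\le Lr^{-a}$ for some $a>2d$.

$\mathcal A_2$. On $J$, the density $f$ is $L$-Lipschitz and $1/L\le f\le L$. For $l\ne0$, the pair $(X_0,X_l)$ has a density bounded by $L$ on $J^2$.

$\mathcal A_3$. The margins of $H_z$ are continuous, and those of $H_x$ are $L$-Lipschitz. For some function $\dot H_x$ bounded by $L$,
$$\sup_y|H_z(y)-H_x(y)-(z-x)\dot H_x(y)|\le L(z-x)^2.$$

$\mathcal A_4$. Model (1) holds with $(X_t,\xi_t)$ stationary, $T$ Borel, and $T$ one-to-one in its second argument. Moreover,
$$T(z,\xi)=\xi+(z-x)\tau(\xi)+(z-x)^2r_z(\xi),$$
where $|\tau|\le L\varpi$, $\|r_z\|_{\mathcal K}\le L$ and $\mathrm E_z\varpi(\xi_0)^3\le L$. For each $k$, the law $Q_z$ of $(\xi_0,(X_t,\xi_t)_{0<|t|\le k})$ given $X_0=z$ satisfies
$$\|Q_z-Q_x-(z-x)Q'-(z-x)^2Q''\|_{TV}\le L_k|z-x|^3$$
for signed measures $Q'$ and $Q''$ of norm at most $L_k$.

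$\mathcal A_5$. Each $F_{jx}$ is strictly increasing, and $C_x^{[j]}$ exists and is continuous on $\{0<u_j<1\}$. The ratio $\{H_z-H_x-(z-x)\dot H_x\}/(z-x)^2$ converges uniformly as $z\to x$.

$\mathcal A_6$. The density $g$ of $H_x$ is positive and $C^1$. Given $X_0=z$ and $Z$, the variable $\xi_0$ has a weakly differentiable density, with jointly measurable logarithmic gradient $S$. There are continuous functions $S_r$ of $(X_t,\xi_t)_{|t|\le r}$ such that, for every ball $B$,
$$\sup_z\mathrm E_z\{|S|^3\mathbb I(\xi_0\in B)\}<\infty,\qquad\sum_r\sup_z\big[\mathrm E_z\{|S-S_r|^2\mathbb I(\xi_0\in B)\}\big]^{1/2}<\infty.$$

$\mathcal A_7$. For $\varphi\in\mathcal F$, the function $\mathrm E_x(\varphi\mid Y_0=\cdot)$ is $C^\infty$. For each $y$, there is an $\mathbb R^d$-valued $C_c^\infty$ function $G$ of finitely many pairs in $Z$ such that $\mathrm E_x(G\mid Y_0=\cdot)$ has an invertible Jacobian at $y$. The matrix $V$ is locally bounded, and $V(y)\ge c(1+|y|^2)^{-1}I$ for some $c>0$.

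The summability in $\mathcal A_6$ is automatic if $(X_t,\xi_t)$ is a Markov chain of finite order with continuous $S$.

## B Proofs

### B.1 Proof of Lemma 1

Let $G$ involve lags up to $k$, and put $p=\mathrm E|q(z_0)G|=O(h)$. By $\mathcal A_1$ and $\mathcal A_2$, the autocovariance of $q(z_t)G(t)$ at lag $l\ne0$ is at most $C\min(p,h^2,|l|^{-a})$ in absolute value, with $C$ depending on $k$. The sum over $l\ne0$ is
$$O\{\min(p,h^2)^{1-1/a}\}=o(h).$$
The same bound for cross-covariances gives the covariance formula.

Now consider the centered sum over $n'$ consecutive indices. Expand its fourth power and split each ordered quadruple at its largest gap, as in Theorem 2.1 of [11]. The covariance across a gap $r$ is at most $C\min\{p,(r+1)^{-a}\}$, and $O\{n'(r+1)^2\}$ quadruples have largest gap $r$. The fourth moment is thus at most
$$Cn'^2\{p+\min(p,h^2)^{1-1/a}\}^2+Cn'p^{1-3/a}.\tag{14}$$

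Split the sample into blocks of length $\lfloor n^{1/2}\rfloor$ separated by gaps of length $\lfloor n^{1/4}\rfloor$. The gaps contribute $O(n^{-1/4})$ to the variance of $\mathbb U_n$. Making the blocks independent changes the characteristic function by $O(n^{1/2-a/4})$. By (14), the sum of the fourth moments of the normalized blocks is
$$O\{n^{-1/2}+h^{-3/a}/(nh)\}=o(1).$$
Lyapunov's theorem, applied to linear combinations, gives the uniform Gaussian approximation.

For equicontinuity, one may assume $q\ge0$. Let $\mu$ be the law of $Y_0$ given that $z_0$ lies in a fixed bounded interval containing the support of $q$. Its margins are continuous and within $O(h)$ of the $F_{jx}$. Use them as coordinates. For a box $B$, (14) gives
$$\mathrm E\,\mathbb U_n(q,\mathbb I_B)^4\le C\mu(B)^{2-4/a}+C(nh)^{-1}h^{-3/a}\mu(B)^{1-3/a}.$$

Choose $j_n$ with $2^{j_n}\asymp\sqrt{nh}\log n$. For $i\in\{0,\dots,j_n\}^d$, let $A_i$ be the maximum of $|\mathbb U_n(q,\mathbb I_B)|$ over the dyadic boxes with sides $2^{-i_1},\dots,2^{-i_d}$. The masses of these boxes sum to one and are at most $2^{-\max i}$. Summing the last display over them gives
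$$\mathrm EA_i^4\le C2^{-(1-4/a)\max i}+C(nh)^{-1}h^{-3/a}2^{3dj_n/a}.$$
Here $a>4$, and the second term is $O(n^{-c})$ for some $c>0$ because $4a>6d+3$. Hence $\sum_{\max i\ge j}\mathrm EA_i\to0$ as $n\to\infty$ and then $j\to\infty$.

Rounding the corner of an orthant from level $j_n$ down to level $j$ removes at most one box of each shape $i$ with $\max i>j$. Two adjacent orthants of level $j$ differ by at most one box of each shape with $\max i=j$. This gives equicontinuity on the grid of level $j_n$. Monotonicity extends it to all $y$, with an error $O(\sqrt{nh}\,2^{-j_n})=o(1)$. ∎

### B.2 Proof of Lemma 2

By $\mathcal A_4$, $|T(z,\xi)-\xi|\le C|z-x|\varpi(\xi)$. Taylor's formula at $(\xi_0,Z)$ gives
$$\varphi\{T(z,\xi_0),Z\}=\varphi+(z-x)\,\tau\cdot\nabla\varphi+(z-x)^2\big(r_z\cdot\nabla\varphi+\tfrac12\tau^\top\nabla^2\varphi\,\tau\big)+O(|z-x|^3\varpi^3).$$
The three coefficients are bounded, because $\varphi$ has compact support in its first argument. Integrate with respect to $Q_z$ and use its expansion. Up to $O(|z-x|^3)$, every resulting term is a polynomial of degree at most two, except $(z-x)^2\mathrm E_x(r_z\cdot\nabla\varphi)$.

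For the second statement, let $\gamma>0$. Markov's inequality and the Lipschitz margins of $H_x$ give
$$\mathrm E_z|\mathbb I(Y_0\le y)-\mathbb I(\xi_0\le y)|\le C\big(|z-x|/\gamma+\gamma+|z-x|\big).$$
Take $\gamma=|z-x|^{1/2}$, and use the total variation continuity of $Q_z$. ∎

### B.3 Proof of Lemma 3

Let $\vartheta_r(y)=\vartheta(y/r)$, where $\vartheta\in C_c^\infty$ equals one near the origin.

*Step 1.* Every $\phi\in\mathcal S^\perp$ is the $L^2$ limit of a sequence in $\mathcal F$ along which $N\to0$.

To see this, let $\mathcal R\varphi\in\mathcal K$ represent the functional $\delta\mapsto\mathrm E_x(\delta\cdot\nabla\varphi)$, so that $N(\varphi)=\|\mathcal R\varphi\|_{\mathcal K}$. The claim is that $(\phi,0)$ lies in the closure of the graph of $\mathcal R$ in $L^2\times\mathcal K$. If $(s,-\delta)$ is orthogonal to this graph, then
$$\langle s,\varphi\rangle=\mathrm E_x(\delta\cdot\nabla\varphi)\qquad\text{for all }\varphi\in\mathcal F.\tag{$*$}$$
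It suffices to deduce that $s\in\mathcal S$.

The mollifications of $\vartheta_r\delta$ converge uniformly and in $H^1$. Their scores therefore converge in $L^2$ to an element $s_{\vartheta_r\delta}$ of $\mathcal S$ satisfying (4). Applying $(*)$ to $\vartheta_r\varphi$ and using the density of $\mathcal F$ in $L^2$ gives
$$s_{\vartheta_r\delta}=\vartheta_rs-\delta\cdot\nabla\vartheta_r.\tag{$**$}$$
Since $|\delta|\le C\varpi\in L^2$, the right side tends to $s$ as $r\to\infty$. So $s\in\mathcal S$.

*Step 2.* Take a countable dense subset $\{\psi_i\}$ of $L_0^2$. Apply Step 1 to $\psi_i-\Pi\psi_i$ and use the density of the dictionary. This gives $m_0(\lambda)$ such that the minimum of (5) is at most $\|\Pi\psi_i\|^2+1/\lambda$ for $i\le\lambda$ and $m\ge m_0(\lambda)$. Since the $R$ are contractions,
$$\limsup\|R\psi\|\le\|\Pi\psi\|\qquad\text{for all }\psi\in L_0^2.$$
On the other hand, (4) and (6) give
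$$|\langle R\psi-\psi,s_\delta\rangle|\le\lambda^{-3}\|\psi\|\,\|\delta\|_{\mathcal K}\to0$$
for every $\delta\in C_c^\infty$. By density, $\langle R\psi,\Pi\psi\rangle\to\|\Pi\psi\|^2$. The two facts imply $R\psi\to\Pi\psi$.

*Step 3.* Under $\mathcal A_7$, the space $\mathcal F_0=\{\varphi\in\mathcal F:\mathrm E_x(\nabla\varphi\mid Y_0)=0\}$ is dense in $\mathcal S^\perp$.

Choose a locally finite smooth partition of unity $(e_i)$ and functions $G_i(Z)$ such that $\bar G_i=\mathrm E_x(G_i\mid Y_0=\cdot)$ has an invertible Jacobian $J_i$ near the support of $e_i$. For $\zeta\in C_c^\infty(\mathbb R^d,\mathbb R^d)$, put
$$\mathcal M\zeta=\sum_ie_i\,\zeta^\top J_i^{-1}(G_i-\bar G_i)\in\mathcal F.$$
Then $\mathrm E_x(\nabla\mathcal M\zeta\mid Y_0)=-\zeta$. For $\varphi\in\mathcal F$ and $\zeta=\mathrm E_x(\nabla\varphi\mid Y_0=\cdot)$, it follows that $\varphi+\mathcal M\zeta\in\mathcal F_0$. Any $s\perp\mathcal F_0$ thus satisfies $(*)$ with
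$$\delta=-\sum_ie_iJ_i^{-1}\,\mathrm E_x\{s(G_i-\bar G_i)\mid Y_0=\cdot\}\in L^2_{\rm loc}.$$

Taking $\varphi$ to be a function of $Y_0$ in $(*)$ shows that $\operatorname{div}\delta\in L^2_{\rm loc}$. The mollifications of $\vartheta_r\delta$ then converge in $L^2$ together with their divergences. Since $V$ is locally bounded, their scores converge, and $(**)$ holds again.

Conditional variances in $(**)$ give $\delta^\top V\delta=\operatorname{Var}_x(s\mid Y_0)$. The lower bound on $V$ then gives $|\delta|/(1+|Y_0|)\in L^2$. Hence $\delta\cdot\nabla\vartheta_r\to0$ in $L^2$, and $s\in\mathcal S$. This proves the claim.

*Step 4.* Let $\mathcal F^{(\lambda)}$ consist of the sums of at most $\lambda$ test functions whose lags, support radii and $C^2$ norms are at most $\lambda$. These sets increase to $\mathcal F$. By the Arzelà–Ascoli theorem, each is totally bounded for $|||\cdot|||$.

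There is therefore $m_0(\lambda)$, free of the law, with the following property. For $m\ge m_0(\lambda)$, every element of $\mathcal F^{(\lambda)}$ is within $\lambda^{-4}$ of some $\beta^\top\boldsymbol\varphi$ with $|\beta|^2\le m/\lambda$. For fixed $\varphi\in\mathcal F_0$ and large $\lambda$, the minimum of (5) is then at most
$$(\|\psi-\varphi\|+\lambda^{-4})^2+\lambda^{-2}+\lambda^{-1}.$$
By Step 3, $\limsup\|R\psi\|\le\|\Pi\psi\|$, and one concludes as in Step 2. ∎

### B.4 Proof of Lemma 4

*Step 1: approximation of the score.* Write $s_l=s_{\delta_l}$. Replace $S$ by $S_r$ with $r$ large, and truncate. By $\mathcal A_6$, this approximates $s_l$ by a bounded continuous function, in mean square under $\mathrm E_z$ and uniformly in $z$. Since $Q_z$ is continuous at $x$, there is then a $C_c^\infty$ function $G_l$ of $(\xi_0,(X_t,\xi_t)_{0<|t|\le r})$ with
$$\mathrm E_z(s_l-G_l)^2\le\gamma^2\qquad\text{for all }z\text{ near }x.\tag{15}$$

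Put $\Delta_n'=\sum_l\mathbb U_n(q_l,G_l)$. To bound $\mathrm E(\Delta_n-\Delta_n')^2$, it suffices to treat a single $l$, and the index is dropped. The diagonal terms contribute at most $C\gamma^2$. At lags $j\ne0$, the terms involving only $G$ have a negligible sum by Appendix B.1.

For fixed $j$, the other terms are $O(h^{4/3})=o(h)$. This follows from Hölder's inequality, the third moment in $\mathcal A_6$, and $\mathbb P\{q(z_0)q(z_j)\ne0\}=O(h^2)$.

Moreover, $q(z_j)s(j)$ is orthogonal to every square-integrable variable that does not involve $\xi_j$. The mixed terms thus vanish for $|j|>r$. In the remaining term, one may subtract from $s(0)$ its version built with $S_{|j|-1}$. For a ball $B$ containing the support of $\delta$, this gives
$$|\mathrm E\{q(z_0)q(z_j)s(0)s(j)\}|\le Ch\sup_z\big[\mathrm E_z\{|S-S_{|j|-1}|^2\mathbb I(\xi_0\in B)\}\big]^{1/2}.$$
The suprema are summable in $j$. By dominated convergence, the sum over all $j\ne0$ is $o(h)$. This proves the first statement, and Lemma 1 then gives $\Delta_n\rightsquigarrow N(0,\mathcal I)$, with $\mathcal I=\mathcal I(\eta)$.

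*Step 2: effect of the flow.* Let $\Phi^\sigma$ denote the flow acting on $\xi_1,\dots,\xi_n$, and let $\nabla_j$ be the gradient in the latent variable at lag $j$. Then
$$\frac d{d\sigma}\Delta_n'\circ\Phi^\sigma=\varepsilon^2\sum_{t,j,l,l'}q_l(z_t)q_{l'}(z_{t+j})\,\{\delta_{l'}(\xi_{t+j})\cdot\nabla_jG_l(t)\}\circ\Phi^\sigma,$$
where $|j|\le r$ and $1\le t,t+j\le n$.

By $\mathcal A_2$, the terms with $j\ne0$ total $O(h)$ in $L^1$. In the terms with $j=0$, removing $\Phi^\sigma$ costs $O(\varepsilon)$. By Lemma 1 and (4), the derivative converges in $L^1$, uniformly in $\sigma\in[0,1]$, to
$$f(x)\sum_{l,l'}\langle G_l,s_{l'}\rangle\int q_lq_{l'}=\mathcal I+O(\gamma).$$
Together with Step 1, this gives
$$\limsup_n\sup_{0\le\sigma\le1}\mathrm E\,|\Delta_n-\Delta_n'\circ\Phi^\sigma+\sigma\mathcal I|\le C\gamma.\tag{16}$$

*Step 3: the likelihood.* Let $G$ be a smooth function of finitely many coordinates, bounded with bounded derivatives. Applying (4) at each of the times $1,\dots,n$ gives
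$$\frac d{d\sigma}\mathrm E(G\circ\Phi^\sigma)=\mathrm E(\Delta_n\,G\circ\Phi^\sigma).$$
Hence, as measures,
$$\mu_\sigma=\mu_0+\int_0^\sigma(\Delta_n\circ\Phi^{-\sigma'})\,\mu_{\sigma'}\,d\sigma'.$$
All the $\mu_\sigma$ are therefore dominated by $\bar\mu=\mu_0+\int_0^1\mu_\sigma d\sigma$. By Fubini's theorem, their densities $p_\sigma$ can be chosen absolutely continuous in $\sigma$, with $\partial_\sigma p_\sigma=(\Delta_n\circ\Phi^{-\sigma})p_\sigma$.

Differentiate $\exp(-\sigma\Delta_n'+\sigma^2\mathcal I/2)\,p_\sigma$ in $\sigma$ and integrate. For every $M>0$,
$$\int_{|\Delta_n'|\le M}\big|e^{-\Delta_n'+\mathcal I/2}p_1-p_0\big|\,d\bar\mu\le e^{M+\mathcal I/2}\int_0^1\mathrm E\,|\Delta_n-\Delta_n'\circ\Phi^\sigma+\sigma\mathcal I|\,d\sigma.$$
By (16), the upper limit of the right side is at most $Ce^M\gamma$. Also, $\limsup_n\mu_0(|\Delta_n'|>M)\le C/M^2$. Let $\gamma\to0$ and then $M\to\infty$, and use Step 1 to replace $\Delta_n'$ by $\Delta_n$. This gives $\log(p_1/p_0)=\Delta_n-\mathcal I/2+o_{\mathbb P}(1)$ under $\mu_0$. ∎
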